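# The Exact Cost of Channel-Noise Privacy in Wireless Federated Learning Without CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a base station can aggregate $K$ client updates when the clients have no channel state information (CSIT) and channel noise must provide differential privacy against every receiver algorithm, even if all other clients collude. Suppose that updates lie in the unit ball of $\mathbb R^d$, gain magnitudes lie in $[a,1]$, and the Rényi privacy budget is $\rho$. With any number of orthogonal sequences, the minimax squared error of one-round unbiased aggregation is
$$\Theta\Big(\frac d\rho\,K^{\omega}(\log K)^{1-\omega}\Big),\qquad \omega=1-\frac4\pi\arctan a .$$
Biased estimators do no better once $K\ge d^2/\rho$. Channel noise therefore cannot deliver central-model accuracy in one round, but it improves polynomially on the local model. With $T$ rounds, stateless clients and arbitrary delayed feedback, the exponent becomes $\omega^T$, so $\Theta(\log\log K)$ rounds are necessary and sufficient for central accuracy. The same exponents hold for IID fading with a known distribution.

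## I. Introduction

In federated learning (FL) [2], a server repeatedly sums updates computed from private data. Over-the-air computation (AirComp) lets the wireless channel perform this sum [3], [4].

AirComp also offers an efficient route to differential privacy (DP). If the clients invert their channels, a single realization of the receiver noise protects all of them [5]–[7]. The squared error of the sum is then of order $d/\rho$, as it is for a trusted curator in the *central model*. Sending each update through its own noisy channel costs $Kd/\rho$, as in the *local model*. Channel inversion, however, requires channel state information at the transmitters (CSIT).

Wei et al. [1] proposed FLORAS to remove this requirement. The base station (BS) processes more orthogonal sequences than there are clients, and the noise on the spare sequences supplies privacy. Their guarantee covers the output of one prescribed projector, and other receiver algorithms are left open [1, Remark 5]. This raises a basic question. *Given any number of spare sequences, how much of the factor $K$ between local and central privacy can channel noise recover without CSIT?*

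We answer this question up to constant factors. We require each client to remain protected when the BS knows the signals of all other clients, so that privacy cannot rest on another party's secrets. Our contributions are as follows.

- We prove a converse for arbitrary randomized encoders, unlimited bandwidth and power, and a BS that knows every gain. In one round, the error is at least of order $K^\omega(\log K)^{1-\omega}$ times the central error. The exponent $\omega$ is a harmonic measure: the probability that planar Brownian motion started at $0$ hits the segment $[a^2,1]$ before the unit circle.
- We construct a matching design, HERALD (HERmite Aggregation of Low Duty-cycle pulses). It is exactly unbiased for every channel realization, and it provides client-level and item-level DP against all receivers.
- We determine the optimal error for every number of rounds with stateless clients, for clients that know their channel phase, and for IID fading.

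Section II reviews earlier work, and Section III gives the model. Section IV presents HERALD, and Section V analyzes its privacy. Section VI states the matching error bounds and their consequences for learning. Section VII concludes.

## II. Related Work

### A. AirComp for FL

Noncoherent AirComp encodes values in signal energy [8]. A unified treatment, including the split into positive and negative parts that we use, is given in [9]. Within one fading block, energy detection weights client $k$ by $h_k^2$. This leaves a squared error of order $K$ for IID gains and $K^2$ for worst-case gains. Occupancy-domain computation [10] removes the weights by encoding values in activation probabilities, but it needs individually detectable pulses. We also use random activation. Our pulses are hidden in the noise, and their number follows the square-root law of covert communication [11].

### B. Differential Privacy for FL

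Channel-noise privacy with CSIT is studied in [5]–[7]. The cost of local privacy is analyzed in [12], and related lower bounds against large coalitions appear in [13]. Shuffling attains central accuracy by trusting a shuffler and the randomness of other clients [14]. In our setting, we know of no earlier bounds beyond the central lower bound and the local upper bound.

### C. Analytic Methods

The closest work in technique concerns population recovery. There, Moitra and Saks [15] and Polyanskiy, Suresh and Wu [16] reduce estimation to extremal problems for power series with summable coefficients. Hermite estimators paired with moment-matching lower bounds appear in [17]. The harmonic measure of a slit [18], Carleman's contour formula [19], the Hoeffding decomposition [20] and the van Trees argument [21] are classical. Our main new step is Lemma 6, which shows that any private protocol responds to a typical client almost as a power series in that client's gain.

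## III. System Model

### A. FL Model

Client $k\in[K]$ holds a normalized update $x_k\in\mathbb R^d$ with $\|x_k\|\le1$. The BS estimates $S=\sum_kx_k$ using $T\ge1$ rounds.

At the start of round $t$, the BS broadcasts a message $B_t$. This may be any randomized function of the signals and gains of earlier rounds. It may include earlier broadcasts and public randomness.

Client $k$ then generates a signal $X_{kt}$ from $x_k$, $B_t$ and fresh private randomness. Clients are thus *stateless*, as in FedAvg. This is no restriction when $T=1$. Encoders may differ across clients and may add artificial noise.

### B. Communication Model

We use the real single-antenna block-fading channel of [1]. In the coordinates of a set of orthonormal sequences, the BS receives
$$Y_t=\sum_{k=1}^Kh_{kt}X_{kt}+Z_t,\qquad Z_t\sim\mathcal N(0,\mathbf I).\tag{1}$$
The noise is independent across rounds. The number of sequences is finite but arbitrary, and there is no power constraint.

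The BS learns the gains of round $t$ together with $Y_t$. Clients know only that their current gains lie in a set $\mathcal H$. We normalize the largest gain to one, fix $a\in(0,1)$, and treat two cases.

- **No CSIT:** $\mathcal H=\{h:a\le|h|\le1\}$, and we set $m=2$.
- **Phase correction** [1, Remark 2]: $\mathcal H=[a,1]$, and we set $m=1$.

The *worst-case error* of an estimate $\hat S$ is the supremum of $\mathbb E\|\hat S-S\|^2$ over all inputs and all gains in $\mathcal H$. The estimate is *unbiased* if $\mathbb E\hat S=S$ for all of them.

Our results are expressed through
$$\omega=1-\frac4\pi\arctan\big(a^{m/2}\big),\qquad 
\Psi_T(K)=(1+\omega^T\log K)\Big(\frac K{1+\log K}\Big)^{\omega^T}.\tag{2}$$
Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $a$. In particular, they do not depend on $T$. Put
$$\lambda_*=\tfrac12\log\frac K{1+\log K},\qquad \Lambda=\sqrt{1+\omega^T\lambda_*}\;e^{\omega^T\lambda_*}.$$
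Since $\frac14\log K-C\le\lambda_*\le\frac12\log K$, we have
$$K\asymp(1+\lambda_*)e^{2\lambda_*},\qquad \Psi_T(K)\asymp\Lambda^2.\tag{3}$$
We write $Z$ for a scalar standard Gaussian variable and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The privacy parameters $0<\rho\le1$ and $\bar\alpha\ge2$ are defined in Section V.

## IV. HERALD

### A. Algorithm Design

Round $t$ uses a random pulse amplitude $A_t$ and a polynomial $F_t$ with $\mathbb EF_t(Z)=0$. The polynomial is designed to count one pulse as approximately one, whatever its gain. Its counting error is
$$q_t(h)=1-\mathbb EF_t(hA_t+Z).$$
Let $\eta_t$ bound $|q_t|$ on $\mathcal H$. Write $\eta_{<t}=\eta_1\cdots\eta_{t-1}$ and $\eta=\eta_1\cdots\eta_T$. The privacy budget is split as $\rho_t=2^{-t-1}\rho$ for $t=0,\dots,T$.

**Step 1: Individual transmission.** Let $u_k=(x_k^+,x_k^-)\in\mathbb R_+^{2d}$ collect the positive and negative parts of $x_k$. During round 1, client $k$ sends $\sqrt{\rho_0}\,u_k$ on $2d$ sequences of its own. Dividing by $h_{k1}\sqrt{\rho_0}$ gives the BS independent unbiased estimates $\hat u_k$, and hence $\hat x_k$.

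**Step 2: Residual broadcast.** Let $r_{k0}=1$ and $r_{kt}=r_{k,t-1}q_t(h_{kt})$. Before round $t$, the BS announces $c_{kt}=r_{k,t-1}/\eta_{<t}\in[-1,1]$. Clients clip any announced value to $[-1,1]$. Since $c_{k1}=1$, no feedback is needed when $T=1$.

**Step 3: Pulse transmission.** Round $t$ has $2d$ shared banks of $N_t$ sequences, indexed by $(j,\pm)$. In bank $(j,\pm)$, client $k$ activates each sequence independently with probability $\nu_tv_k$, where $v_k=(c_{kt}x_{kj})^\pm$. It sends an independent copy of $A_t$ on each activated sequence.

**Step 4: Sum decoding.** For each bank, with despread outputs $y_1,\dots,y_{N_t}$, the BS computes
$$\Gamma_{tj\pm}=\frac1{N_t\nu_t}\sum_{i=1}^{N_t}F_t(y_i).$$
Lemma 2 in Appendix A shows that
$$\mathbb E\Gamma_{tj\pm}=\sum_k\big(1-q_t(h_{kt})\big)v_k+\mathcal C_t(v_1,\dots,v_K),\tag{4}$$
where $\mathcal C_t$ is a multilinear polynomial, known to the BS, that accounts for collisions. Each $v_k$ equals $|c_{kt}|$ times a known coordinate of $u_k$. Replacing $u_k$ by $\hat u_k$ gives a vector of estimates $\hat v_{tj\pm}$. The BS outputs
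$$\hat S_j=\sum_{t=1}^T\eta_{<t}\Big[\Gamma_{tj+}-\mathcal C_t(\hat v_{tj+})-\Gamma_{tj-}+\mathcal C_t(\hat v_{tj-})\Big]+\sum_kr_{kT}\hat x_{kj}.\tag{5}$$

### B. Preliminary Analysis

The noisy individual estimates enter the last sum in (5) with small weights. Making those weights smaller increases the variance of the bank statistics. The next lemma quantifies this tradeoff.

**Lemma 1.** *For $\lambda\ge0$, let $J=\lceil2(2+\lambda)^2\rceil$. There are a random variable $A\in[0,2\sqrt J]$ and a polynomial $F$ of degree at most $J$, with $\mathbb EF(Z)=0$, such that*
$$\sup_{h\in\mathcal H}|1-\mathbb EF(hA+Z)|\le C_1e^{-(1-\omega)\lambda},\qquad 
\chi\,\mathbb EF(Z)^2\le C(1+\lambda)e^{2\omega\lambda}.$$
*Here $C_1\ge1$ is a constant, and $\chi=\chi^2(A+Z\,\|\,Z)$ satisfies $c\le\chi\le C\sqrt{1+\lambda}$.*

*Proof.* See Appendix A. ∎

Choose $b>0$ with $C_1e^{-(1-\omega)b}=\sqrt\omega/4$. In round $t$, we apply Lemma 1 with $\lambda_t=\omega^{T-t}\lambda_*+b$ and set
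$$\eta_t=C_1e^{-(1-\omega)\lambda_t},\qquad N_t=\big\lceil K^4\rho^{-1}e^{C_0\bar\alpha J_t}\big\rceil,\qquad \nu_t^2=\frac{\rho_t}{4\chi_tN_t},\tag{6}$$
where $C_0$ is a sufficiently large constant.

**Remark 1 (Number of sequences).** Each round uses at most $d\rho^{-1}\exp(C\bar\alpha\log^2(eK))$ sequences. Thus HERALD attains the limit at a large cost in bandwidth. For $T=1$, one can instead fix the parameter $s$ in the proof of Lemma 1 and take $J=O(\log K)$. The number of sequences is then polynomial in $K$, and the error exponent is at most $\omega+2(1-s)$.

## V. Differential Privacy Analysis

### A. Preliminaries

An *adversary* against client $k$ acts adaptively. In each round, it chooses the broadcast and a gain $h_{kt}\in[-1,1]$, and it observes $h_{kt}X_{kt}+Z_t$. This models a BS that may lie and that can subtract the signals of all other clients. Any smaller gain can be simulated from gain one by scaling and adding noise, so gain one is the worst case.

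**Definition 1.** A protocol is *$(\rho,\bar\alpha)$-private* if, for every client, every adversary and every two inputs $x,x'$ of that client, the Rényi divergences between the adversary's views satisfy
$$D_\alpha(\mathrm{View}_x\,\|\,\mathrm{View}_{x'})\le\alpha\rho,\qquad 2\le\alpha\le\bar\alpha.$$

This is client-level Rényi DP [22], parameterized as in truncated concentrated DP [23]. It implies $(\alpha\rho+\log(1/\delta)/(\alpha-1),\delta)$-DP for each such $\alpha$ [22, Proposition 3].

A key shared by all clients, as in [1], is known to this adversary and counts as public randomness. Protocols that trust other clients to keep secrets are outside the model.

### B. Client-level and Item-level Differential Privacy

**Theorem 1.** *For every adversary and $2\le\alpha\le\bar\alpha$, HERALD satisfies*
$$D_\alpha(\mathrm{View}_x\,\|\,\mathrm{View}_{x'})\le\alpha\rho\min\{1,\|x-x'\|^2/2\}.$$

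*Proof.* See Appendix A. ∎

Hence HERALD is $(\rho,\bar\alpha)$-private. If an update is the average of $D$ per-sample gradients of norm at most one, then changing one sample costs at most $2\alpha\rho/D^2$.

## VI. Error and Convergence Analysis

### A. Minimax Aggregation Error

The next two theorems together form our main result.

**Theorem 2.** *For all $K,d,T\ge1$, HERALD is unbiased and has worst-case error at most $C\,d\,\Psi_T(K)/\rho$.*

*Proof.* See Appendix A. ∎

**Theorem 3.** *Consider any $(\rho,2)$-private $T$-round protocol. If its estimate is unbiased, or if $K\ge d^2/\rho$, then its worst-case error is at least $c\,d\,\Psi_T(K)/\rho$.*

*Proof.* See Appendix B. ∎

For one round and $K\ge2$, we have $\Psi_1(K)\asymp K^\omega(\log K)^{1-\omega}$. In general, $\Psi_T(K)$ is bounded exactly when $\omega^T\log K$ is bounded. The number of rounds needed for central accuracy is therefore
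$$T=\frac{\log\log K}{\log(1/\omega)}+O(1).$$

The table evaluates (2). Knowing the phase has the same effect as halving the dynamic range in decibels.

| Dynamic range $20\log_{10}(1/a)$ | 3 dB | 6 dB | 10 dB | 20 dB |
|---|---|---|---|---|
| $\omega$ without CSIT | 0.22 | 0.41 | 0.61 | 0.87 |
| $\omega$ with phase correction | 0.11 | 0.22 | 0.35 | 0.61 |

The exponent persists when the gains are random and independent of the data.

**Theorem 4.** *Let the gains be IID with a known law $\mathsf P$ on $\mathcal H$ whose density is bounded away from zero. Let $K\ge d/\rho$. Over all $(\rho,\bar\alpha)$-private $T$-round protocols, biased or not,*
$$\inf\ \sup_x\ \mathbb E\|\hat S-S\|^2\asymp\frac d\rho\,\Psi_T\Big(\frac{K\rho}d\Big).$$
*The expectation includes the gains, and the constants may also depend on $\mathsf P$.*

*Proof.* See Appendix B. ∎

**Remark 2 (Deep fading).** The proof of the lower bound applies to every law on $[-1,1]$ whose density is bounded away from zero on $\mathcal H$. For a Gaussian gain conditioned on $[-1,1]$, we may take $a$ arbitrarily small. For fixed $T,d,\rho$, the error is then $K^{1-o(1)}$, so no polynomial gain over local privacy remains.

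**Remark 3 (Private state).** Statelessness matters when $T\ge2$. Let each client send $G_k\sim\mathcal N(0,\mathbf I_d)$ on shared sequences and remember it. After being told a gain $\hat h_k\in\mathcal H$, it sends $\epsilon x_k-\hat h_kG_k$ on its own sequences at high power. An honest BS obtains $\epsilon S+Z_1$ with negligible further noise. Given the adversary's first observation, the second message has variance at least $a^2/2$ per coordinate. Hence $\epsilon=a\sqrt\rho/2$ meets Definition 1, with error $O(d/\rho)$. Theorem 3 thus separates stateless from stateful clients.

### B. Convergence

Let $f=K^{-1}\sum_kf_k$ be $\mu$-strongly convex on a closed convex set, with $\|\nabla f_k\|\le H$ on that set.

**Corollary 1.** *Run $n$ steps of projected gradient descent, aggregating each gradient by $T$-round HERALD with budget $\rho/n$. The procedure is $(\rho,\bar\alpha)$-private, and a weighted average $\bar{\mathbf w}$ of its iterates satisfies*
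$$\mathbb Ef(\bar{\mathbf w})-f^*\le\frac{CH^2}\mu\Big(\frac1n+\frac{d\,\Psi_T(K)}{\rho K^2}\Big).$$
*If $K\ge d^2/\rho$, every $(\rho,2)$-private algorithm with $T$ rounds in total has excess loss at least $cH^2d\,\Psi_T(K)/(\mu\rho K^2)$ on some quadratic problem and some gains.*

*Proof.* For unbiased gradients with second moment at most $G^2$, step sizes $2/(\mu(i+1))$ and weighted averaging give excess loss at most $2G^2/(\mu(n+1))$ [24]. By Theorem 2, we may take $G^2=H^2\big(1+Cnd\,\Psi_T(K)/(\rho K^2)\big)$. Privacy follows by composition.

For the lower bound, take $f_k(\mathbf w)=\frac\mu2\|\mathbf w-Hx_k/(2\mu)\|^2$ on the ball of radius $H/(2\mu)$. With $\hat S=2\mu K\mathbf w/H$, the excess loss is $H^2\|\hat S-S\|^2/(8\mu K^2)$. Now apply Theorem 3. ∎

The upper bound uses $nT$ rounds. On the quadratic family above, a single $T$-round aggregation attains the lower bound.

## VII. Conclusion

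Without CSIT, the accuracy of channel-noise privacy is governed by the harmonic measure of the range of gains. Spare sequences recover a factor $(K/\log K)^{1-\omega}$ of the gap between local and central privacy in one round, and no amount of bandwidth or power recovers more. Two questions remain open: the least bandwidth that attains this limit, and the worst-case error of biased estimators when $K<d^2/\rho$.

## Appendix A: Proofs of Theorems 1 and 2

### A. Lemmas

Both appendices use one conformal map. For $z_0\in(0,1)$, let $\kappa=(1-z_0)/(1+z_0)$ and define
$$\Phi(z)=\frac2\pi\arccos\Big(\kappa\frac{1+z}{1-z}\Big)\quad\text{on }\ \Omega=\{|z|<1\}\setminus[z_0,1).$$
The argument of the principal arccosine ranges over the right half-plane minus $[1,\infty)$. Therefore $\Phi$ is analytic, $0<\operatorname{Re}\Phi<1$, and $\Phi(0)=\frac4\pi\arctan\sqrt{z_0}$. Its boundary values on the slit and on the circle are
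$$\Phi(z\pm\mathrm i0)=\mp\mathrm i\varphi(z),\qquad \Phi(e^{\mathrm i\theta})=1-\frac{2\mathrm i}\pi\gamma(\theta),\tag{7}$$
where $\varphi(z)=\frac2\pi\operatorname{arccosh}\big(\kappa\frac{1+z}{1-z}\big)$ and $\gamma(\theta)=\operatorname{arcsinh}(\kappa\cot\frac\theta2)$. Thus $1-\operatorname{Re}\Phi$ is the harmonic measure of the slit. For $z_0=a^m$, its value at $0$ is $\omega$.

Let $\mathrm{He}_n$ denote the monic Hermite polynomials. They are orthogonal under the Gaussian law and satisfy
$$\mathbb E\,\mathrm{He}_n(Z)^2=n!,\qquad \mathrm{He}_n(y+Z)=\sum_i\binom niy^{n-i}\mathrm{He}_i(Z),\qquad e^{yZ-y^2/2}=\sum_n\frac{y^n}{n!}\mathrm{He}_n(Z).$$
In particular, $\mathbb E\,\mathrm{He}_n(y+Z)=y^n$ and $\|\mathrm{He}_n(y+Z)\|_2\le(|y|+\sqrt n)^n$.

*Proof of Lemma 1.* Set $s=1-1/(2+\lambda)$ and use $\Phi$ with $z_0=(sa)^m$. The number $\omega_s=1-\Phi(0)$ satisfies $\omega\le\omega_s\le\omega+2(1-s)$, so $\lambda(\omega_s-\omega)\le2$.

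By (7), the two boundary values of $\cosh(\lambda\Phi)$ on the slit agree and equal $\cos(\lambda\varphi)$. By Morera's theorem,
$$\psi(h)=\frac{\cosh(\lambda\Phi(h^m))}{\cosh(\lambda(1-\omega_s))}=\sum_{n\ge0}\psi_nh^n$$
is analytic in the whole unit disc. Its coefficients are real, and $\psi_0=1$. We have $|\psi|\le Ce^{\omega\lambda}$ in the disc and $|\psi|\le Ce^{-(1-\omega)\lambda}$ on $s\mathcal H$. Parseval's identity gives $\sum_n\psi_n^2\le Ce^{2\omega\lambda}$.

Let $q(h)=\sum_{n\le J}\psi_ns^nh^n$. On $[-1,1]$, it differs from $\psi(sh)$ by at most $Ce^{\omega\lambda}s^J/(1-s)$. Our choice of $J$ gives $s^J/(1-s)\le e^{-\lambda}$. Hence $|q|\le C_1e^{-(1-\omega)\lambda}$ on $\mathcal H$.

Take $A=\sqrt s\,|G|\,\mathbf 1\{|G|\le2\sqrt J\}$ with $G$ standard Gaussian. For $1\le n\le J$,
$$\mathbb E\big[|G|^n\mathbf 1\{|G|>2\sqrt J\}\big]\le\frac{\mathbb E|G|^{n+2}}{4J}=\frac{n+1}{4J}\mathbb E|G|^n\le\frac12\mathbb E|G|^n.$$
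Stirling's formula gives $(\mathbb E|G|^n)^2/n!\asymp n^{-1/2}$. Therefore $(\mathbb EA^n)^2/n!$ is at most $Cs^nn^{-1/2}$ for all $n\ge1$, and at least $cs^nn^{-1/2}$ for $n\le J$. It follows that
$$c\le\chi=\sum_{n\ge1}\frac{(\mathbb EA^n)^2}{n!}\le C(1-s)^{-1/2}.$$

Finally, set $F=-\sum_{n=1}^J\psi_ns^n\,\mathrm{He}_n/\mathbb EA^n$. Then $\mathbb EF(Z)=0$ and $\mathbb EF(hA+Z)=1-q(h)$. Moreover,
$$\mathbb EF(Z)^2\le C\sum_n\psi_n^2s^n\sqrt n\le C(1-s)^{-1/2}e^{2\omega\lambda}.$$
Multiplying by the bound on $\chi$ completes the proof. ∎

When treating a single round, we drop the index $t$ from $A,F,J,\chi,N,\nu$ and the gains. By (6),
$$\nu\le C\rho K^{-2}e^{-C_0\bar\alpha J/2}.\tag{8}$$
Let $M_t=\sqrt{1+\lambda_t}\,e^{\omega\lambda_t}$.

**Lemma 2.** *Each bank statistic $\Gamma$ of round $t$ satisfies (4), with*
$$\operatorname{Var}\Gamma\le CM_t^2/\rho_t,\qquad \mathbb E\,\mathcal C_t(\hat v)=\mathcal C_t(v),\qquad \|\mathcal C_t(\hat v)\|_2\le1.$$

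*Proof.* For $I\subseteq[K]$, let $y_I=\sum_{k\in I}h_kA^{(k)}+Z$, where the $A^{(k)}$ are independent copies of $A$. This is the output of a sequence activated by exactly the clients in $I$.

The coefficients of $F$ in the basis $\mathrm{He}_n/\sqrt{n!}$ are bounded by $\|F(Z)\|_2\le e^{CJ}$. For nonempty $I$, using $J^n/n!\le e^J$, we get
$$\|F(y_I)\|_2\le e^{CJ}\sum_{n=1}^J\frac{(3|I|\sqrt J)^n}{\sqrt{n!}}\le\Xi^{|I|},$$
where $\Xi=e^{C'J}$ and $C'$ does not depend on $C_0$.

The active set equals $I$ with probability at most $\nu^{|I|}$. For large $C_0$, (8) therefore gives
$$\mathbb EF(y_1)^2\le\mathbb EF(Z)^2+\sum_{i\ge1}(K\nu\Xi^2)^i\le\mathbb EF(Z)^2+1/\chi.$$
The outputs in a bank are IID, and $1/(N\nu^2)=4\chi/\rho_t$. Lemma 1 now yields the variance bound.

Expanding the probabilities of the active sets gives
$$\mathbb E\Gamma=\sum_{I\ne\emptyset}\nu^{|I|-1}\sigma_I\prod_{k\in I}v_k,\qquad \sigma_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\mathbb EF(y_{I'}).$$
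Here $\sigma_{\{k\}}=1-q_t(h_k)$ and $|\sigma_I|\le(2\Xi)^{|I|}$. Define $\mathcal C_t$ as the sum of the terms with $|I|\ge2$. This proves (4).

The estimates $\hat v_k$ are independent and unbiased, so multilinearity gives $\mathbb E\,\mathcal C_t(\hat v)=\mathcal C_t(v)$. They also satisfy $\|\hat v_k\|_2\le C/\sqrt\rho$. By (8),
$$\|\mathcal C_t(\hat v)\|_2\le\frac1\nu\sum_{i\ge2}\Big(\frac{CK\nu\Xi}{\sqrt\rho}\Big)^i\le1.\qquad∎$$

### B. Proof of Theorem 1

It suffices to consider gain one. Let $u,u'$ encode $x,x'$ as in Step 1. They are nonnegative vectors of norm at most one, and $\|u-u'\|^2\le\min\{2,\|x-x'\|^2\}$. Step 1 is a Gaussian mechanism with divergence $\alpha\rho_0\|u-u'\|^2/2$.

Consider a sequence in round $t$ that is activated with probability $\nu v$. Its output law $Q_v$ has density $1+\nu v\ell$ relative to the Gaussian law, where $\ell(y)=\mathbb Ee^{Ay-A^2/2}-1$. Under the Gaussian law,
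$$\ell\ge-1,\qquad \mathbb E\ell^2=\chi,\qquad \|\ell\|_p\le2e^{2pJ}.$$
Write $dQ_v/dQ_{v'}=1+\varepsilon$, where $\varepsilon=\nu(v-v')\ell/(1+\nu v'\ell)$. Since $\nu\le1/2$, the denominator is at least $1/2$ and $|\varepsilon|\le2\nu|\ell|$. For $\alpha\ge2$, Taylor's theorem gives
$$(1+\varepsilon)^\alpha\le1+\alpha\varepsilon+\tfrac12\alpha(\alpha-1)\varepsilon^2(1+|\varepsilon|)^{\alpha-2}.$$
The variable $\varepsilon$ has mean zero under $Q_{v'}$. Integrating and using $\log(1+y)\le y$ yields
$$D_\alpha(Q_v\|Q_{v'})\le\alpha\nu^2(v-v')^2\,\mathbb E\big[\ell^2(1+2\nu|\ell|)^{\bar\alpha}\big].$$
By the mean value theorem and Cauchy–Schwarz, the last expectation is at most
$$\chi+2\bar\alpha\nu\|\ell\|_6^3\,(1+2\nu\|\ell\|_{2\bar\alpha})^{\bar\alpha}.$$
By (8), this is at most $2\chi$ for large $C_0$.

Divergences add over independent sequences. For every clipped broadcast, round $t$ therefore costs at most
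$$2\chi N\nu^2\alpha\|u-u'\|^2=\alpha\rho_t\|u-u'\|^2/2.$$
Rényi bounds of a fixed order add under adaptive composition [22, Proposition 1], and $\sum_{t\ge0}\rho_t\le\rho$. ∎

### C. Proof of Theorem 2

By Lemma 2 and the identity $\eta_{<t}c_{kt}(1-q_t(h_{kt}))=r_{k,t-1}-r_{kt}$,
$$\mathbb E\hat S_j=\sum_k\Big[\sum_t(r_{k,t-1}-r_{kt})+r_{kT}\Big]x_{kj}=S_j.$$
The $\hat x_{kj}$ are independent with variance at most $C/\rho$, and $|r_{kT}|\le\eta$. Minkowski's inequality gives
$$\|\hat S_j-S_j\|_2\le\frac C{\sqrt\rho}\Big(\sum_{t=1}^T2^{t/2}\eta_{<t}M_t+\eta\sqrt K\Big).\tag{9}$$

For $1\le t\le T+1$, we have the telescoping identity
$$(1-\omega)\sum_{i=1}^{t-1}\omega^{T-i}=\omega^{T-t+1}-\omega^T.\tag{10}$$
Consequently,
$$\eta_{<t}=(\sqrt\omega/4)^{t-1}e^{-(\omega^{T-t+1}-\omega^T)\lambda_*},\qquad M_t\le C\omega^{-t/2}\sqrt{1+\omega^T\lambda_*}\,e^{\omega^{T-t+1}\lambda_*}.$$
Thus $\eta_{<t}M_t\le C4^{-t}\Lambda$. The first formula at $t=T+1$, together with (3), gives $\eta\sqrt K\le C\Lambda$. Hence (9) is at most $C\Lambda/\sqrt\rho$. Squaring and summing over $j$ proves the theorem. ∎

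## Appendix B: Proofs of Theorems 3 and 4

Throughout, $\mathsf P$ is a law on $[-1,1]$ whose density is bounded away from zero on $\mathcal H$. For Theorem 3, we take the uniform law on $\mathcal H$.

### A. Lemmas

We use two standard results.

**Lemma 3** (van der Corput [25, Ch. VIII, Proposition 2]). *If $\vartheta$ is real and smooth on a bounded interval, and $|\vartheta''|\ge L>0$ there, then $|\int e^{\mathrm i\vartheta}|\le8L^{-1/2}$.*

**Lemma 4** (Mehler; see [20, Ch. 11]). *Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $h\mathbf I$, where $|h|\le1$. For square-integrable vector-valued functions $\phi_1,\phi_2$,*
$$\mathbb E\langle\phi_1(G),\phi_2(G')\rangle=\sum_{n\ge0}h^n\,\mathbb E\langle\phi_1^{(n)}(G),\phi_2^{(n)}(G)\rangle,$$
*where $\phi^{(n)}$ is the Hermite component of degree $n$. The absolute values of the coefficients sum to at most $\|\phi_1(G)\|_2\|\phi_2(G)\|_2$.*

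The next lemma constructs a signed weight on the gains that has unit mass and very small higher moments.

**Lemma 5.** *For every $\lambda\ge0$, there is a real function $g$ with*
$$\int g\,d\mathsf P=1,\qquad |g|\le C_2e^{(1-\omega)\lambda},\qquad \sup_{n\ge1}\Big|\int h^ng(h)\,d\mathsf P(h)\Big|\le\frac{Ce^{-\omega\lambda}}{\sqrt{1+\lambda}}.$$

*Proof.* For $\lambda$ below any fixed constant, $g=1$ works. We may therefore assume that $\lambda$ is large.

Use $\Phi$ with $z_0=a^m$. For an integer $j\ge0$, apply the residue theorem to $z^{j-1}(1+z)e^{-\lambda\Phi(z)}$ on $\Omega$. This function is bounded near both ends of the slit. By (7),
$$\frac1\pi\int_{z_0}^1z^{j-1}(1+z)\sin(\lambda\varphi(z))\,dz+\frac{e^{-\lambda}}\pi\int_0^{2\pi}\cos\tfrac\theta2\;e^{\mathrm i\vartheta(\theta)}d\theta=\mathbf 1\{j=0\}\,e^{-(1-\omega)\lambda},\tag{11}$$
where $\vartheta(\theta)=(j+\frac12)\theta+\frac{2\lambda}\pi\gamma(\theta)$.

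We bound the second integral uniformly in $j$. Differentiation gives $\gamma'(\theta)=-\kappa/(2P(\sin\frac\theta2))$, where $P(y)=y\sqrt{\kappa^2+(1-\kappa^2)y^2}$. On $(0,1]$, we have $P\le1$ and $P'\ge\kappa$. Hence $|\gamma''(\theta)|\ge\frac{\kappa^2}4|\cos\frac\theta2|$. For $0<u<\pi$, Lemma 3 gives
$$\Big|\int_0^ue^{\mathrm i\vartheta}d\theta\Big|\le C\big(\lambda\cos\tfrac u2\big)^{-1/2}.$$
Integrating by parts,
$$\Big|\int_0^\pi\cos\tfrac\theta2\,e^{\mathrm i\vartheta}d\theta\Big|\le\frac C{\sqrt\lambda}\int_0^\pi\frac{\sin(u/2)}{\sqrt{\cos(u/2)}}\,du\le\frac C{\sqrt\lambda}.$$
The interval $(\pi,2\pi)$ is handled in the same way, starting from $2\pi$.

Define $\sigma(z)=e^{(1-\omega)\lambda}\frac{1+z}{\pi z}\sin(\lambda\varphi(z))$. Then $|\sigma|\le Ce^{(1-\omega)\lambda}$, and (11) gives
$$\Big|\int_{z_0}^1z^j\sigma(z)\,dz-\mathbf 1\{j=0\}\Big|\le\frac{Ce^{-\omega\lambda}}{\sqrt\lambda}.$$
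On $\mathcal H$, set $g\,d\mathsf P=\sigma(h)\,dh$ if $m=1$, and $g\,d\mathsf P=|h|\sigma(h^2)\,dh$ if $m=2$. Set $g=0$ elsewhere. When $m=2$, the odd moments vanish and the moment of order $2j$ equals $\int z^j\sigma$. For large $\lambda$, the total mass is at least $1/2$. Dividing by this mass completes the proof. ∎

We now relate such weights to protocols. Let $e_1,\dots,e_d$ be the standard basis, and let $h$ be the array of all gains. Define the *response* of the estimate to client $k$ by
$$b_k(x,h)=\frac1{2d}\sum_{j=1}^d\Big(\mathbb E[\hat S_j\mid x_k\leftarrow e_j,\,h]-\mathbb E[\hat S_j\mid x_k\leftarrow-e_j,\,h]\Big),$$
where the arrow replaces only the input of client $k$. An unbiased estimate has $b_k\equiv1$.

Let $g_1,\dots,g_T$ satisfy $\int g_t\,d\mathsf P=1$ and $|g_t|\le\tau_t$. Suppose that all moments of $g_t\,d\mathsf P$ of order at least one are bounded in absolute value by $\delta_t$. For $\mathbf h_k=(h_{k1},\dots,h_{kT})$, put
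$$g(\mathbf h_k)=\prod_tg_t(h_{kt}),\qquad \tau=\prod_t\tau_t,\qquad \delta_*=\max_t\ \delta_t\prod_{i<t}\tau_i.$$

**Lemma 6.** *Fix a $(\rho,2)$-private protocol and inputs $x$. Let $\mathbf h_1,\dots,\mathbf h_K$ be independent, with densities $p_k\ge1/3$ relative to $\mathsf P^{\otimes T}$. Suppose that $\mathbb E\|\hat S-S\|^2\le R$. Define*
$$\bar b_k=\int g(\mathbf h_k)\,\mathbb E[b_k\mid\mathbf h_k]\,d\mathsf P^{\otimes T}(\mathbf h_k).$$
*Then, with $\beta=(e^{2\rho}-1)/d\le7\rho/d$,*
$$\Big|\frac1K\sum_k\bar b_k\Big|\le3\sqrt{\beta R}\,\Big(\delta_*+\frac\tau{\sqrt K}\Big).$$

*Proof.* **1) A virtual receiver with gain one.** Introduce independent standard Gaussian vectors $Z'_{kt}$, and put
$$Z_{kt}=h_{kt}Z_t+\sqrt{1-h_{kt}^2}\,Z'_{kt},\qquad V_{kt}=X_{kt}+Z_{kt}.$$
Given the gains, $Z_{kt}$ is standard Gaussian, and
$$h_{kt}X_{kt}+Z_t=h_{kt}V_{kt}+(Z_t-h_{kt}Z_{kt}).$$
The last bracket is independent of $(X_{kt},Z_{kt})$ and of the past. Thus an adversary that observes $V_{k1},\dots,V_{kT}$ can simulate the whole protocol, and $x_k$ enters only through these observations.

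Let $Q_{kt}(\cdot\mid x',B_t)$ be the density of $V_{kt}$ when the input is $x'$. It is positive and does not depend on the current gain. Define
$$L_{kt}^{x'}=\prod_{i\le t}\frac{Q_{ki}(V_{ki}\mid x',B_i)}{Q_{ki}(V_{ki}\mid x_k,B_i)},\qquad \zeta_{kt}=\frac1{2d}\sum_je_j\big(L_{kt}^{e_j}-L_{kt}^{-e_j}\big).$$
Because clients are stateless, $L_{kT}^{x'}$ is the likelihood ratio of the simulated view. Privacy gives $\mathbb E[(L^{x'}_{kT}-1)^2\mid h]\le e^{2\rho}-1$. Hence
$$b_k=\mathbb E[\langle\hat S,\zeta_{kT}\rangle\mid h],\qquad \mathbb E\|\zeta_{kT}\|^2\le\beta.$$

**2) Decomposition over rounds.** Let $\mathcal F_t$ be generated by the random seed of the BS, *all* gains, and all transmitted signals and noises of rounds $1,\dots,t$, including the auxiliary noises. Then $\zeta_{kt}$ is an $\mathcal F_t$-martingale that starts at zero. Put
$$\xi_{kt}=\zeta_{kt}-\zeta_{k,t-1},\qquad \Delta_t=\mathbb E[\hat S\mid\mathcal F_t]-\mathbb E[\hat S\mid\mathcal F_{t-1}],\qquad \tilde g_k=\frac{g(\mathbf h_k)}{p_k(\mathbf h_k)}.$$
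The weight $\tilde g_k$ is $\mathcal F_0$-measurable and satisfies $|\tilde g_k|\le3\tau$. Orthogonality of martingale differences gives
$$\bar b_k=\sum_t\mathbb E[\tilde g_k\langle\Delta_t,\xi_{kt}\rangle],\qquad \sum_t\mathbb E\|\Delta_t\|^2\le R,\qquad \sum_t\mathbb E\|\xi_{kt}\|^2\le\beta.\tag{12}$$

**3) Decomposition over clients.** Let $\mathcal G_t$ be generated by the seed and by the gains, signals and noises of the rounds before $t$. Let $W_{kt}=(X_{kt},h_{kt},\dots,h_{kT})$. Given $\mathcal G_t$, the variables $Z_t,W_{1t},\dots,W_{Kt}$ are independent, and $X_{kt}$ is independent of $\mathbf h_k$. The last fact is where the absence of CSIT is used. Define
$$\bar\Delta_t=\mathbb E[\Delta_t\mid\mathcal G_t,Z_t],\qquad \Delta_{kt}=\mathbb E[\Delta_t\mid\mathcal G_t,Z_t,W_{kt}]-\bar\Delta_t.$$
By conditional independence, these are projections of $\Delta_t$ onto mutually orthogonal subspaces. Therefore
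$$\mathbb E\|\bar\Delta_t\|^2+\sum_k\mathbb E\|\Delta_{kt}\|^2\le\mathbb E\|\Delta_t\|^2.\tag{13}$$
The product $\tilde g_k\xi_{kt}$ is a function of $(\mathcal G_t,Z_t,W_{kt},Z'_{kt})$, and $Z'_{kt}$ is independent of $(\Delta_t,\mathcal G_t,Z_t,W_{kt})$. We may thus replace $\Delta_t$ by $\bar\Delta_t+\Delta_{kt}$ in the first identity of (12).

**4) The client-specific parts.** By Cauchy–Schwarz, (12) and (13),
$$\frac1K\sum_{k,t}\big|\mathbb E[\tilde g_k\langle\Delta_{kt},\xi_{kt}\rangle]\big|\le\frac{3\tau}K\sqrt R\sqrt{K\beta}=3\tau\sqrt{\frac{\beta R}K}.\tag{14}$$

**5) The common part.** Condition on $\mathcal G_t$. Then $\bar\Delta_t$ is a fixed function of $Z_t$, and $\xi_{kt}$ is a fixed function of $X_{kt}+Z_{kt}$. Averaging the latter over $X_{kt}$ gives a function of $Z_{kt}$ with Gaussian mean zero. Neither function depends on current or future gains.

Given also $\mathbf h_k$, the cross-covariance of $Z_t$ and $Z_{kt}$ is $h_{kt}\mathbf I$. Lemma 4 and Jensen's inequality give
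$$\mathbb E[\langle\bar\Delta_t,\xi_{kt}\rangle\mid\mathcal G_t,\mathbf h_k]=\sum_{n\ge1}\mathsf c_nh_{kt}^n,\qquad 
\sum_{n\ge1}|\mathsf c_n|\le\Big(\mathbb E[\|\bar\Delta_t\|^2\mid\mathcal G_t]\;\mathbb E[\|\xi_{kt}\|^2\mid\mathcal G_t]\Big)^{1/2},$$
with $\mathcal G_t$-measurable coefficients $\mathsf c_n$. The constant term vanishes because the second function has mean zero.

Let $p_{k,<t}\ge1/3$ be the marginal density of the first $t-1$ gains of client $k$. For $n\ge1$,
$$\big|\mathbb E[\tilde g_kh_{kt}^n\mid\mathcal G_t]\big|=\frac{\prod_{i<t}|g_i(h_{ki})|}{p_{k,<t}}\,\Big|\int h^ng_t(h)\,d\mathsf P(h)\Big|\le3\delta_*,$$
since the weights of later rounds integrate to one. Summing over $n$ and $t$, and using Cauchy–Schwarz with (12) and (13), we obtain
$$\sum_t\big|\mathbb E[\tilde g_k\langle\bar\Delta_t,\xi_{kt}\rangle]\big|\le3\delta_*\sqrt{\beta R}.$$
Together with (14), this proves the lemma. ∎

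**Lemma 7.** *For every real $K\ge1$, the weights $g_t$ can be chosen so that $\delta_*+\tau/\sqrt K\le C/\sqrt{\Psi_T(K)}$.*

*Proof.* We may assume $C_2\ge1$. Choose $b'\ge0$ with $C_2e^{-(1-\omega)b'}=1$. If $\omega^{T-1}\lambda_*<b'$, then $\Psi_T(K)\le C$ and the choice $g_t=1$ suffices.

Otherwise, take $g_t$ from Lemma 5 with parameter $\omega^{T-t}\lambda_*-b'\ge0$. We may then use
$$\tau_t=e^{(1-\omega)\omega^{T-t}\lambda_*},\qquad \delta_t=\frac{Ce^{-\omega^{T-t+1}\lambda_*}}{\sqrt{1+\omega^T\lambda_*}}.$$
By (10), we have $\delta_*\le C/\Lambda$ and $\tau=e^{(1-\omega^T)\lambda_*}$. By (3), we also have $\tau/\sqrt K\le C/\Lambda$. ∎

### B. Proof of Theorem 3

Let $R<\infty$ be the worst-case error, and use the weights of Lemma 7.

*Unbiased estimates.* Take $x=0$ and $p_k=1$. Then $\bar b_k=1$ for every $k$. Lemmas 6 and 7 give
$$1\le C\sqrt{\frac{\rho R}{d\,\Psi_T(K)}},\tag{15}$$
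which is the claim.

*Arbitrary estimates.* For $\theta\in[-\frac12,\frac12]^d$, draw the pairs $(\mathbf h_k,x_k)$ independently, with $\mathbf h_k\sim\mathsf P^{\otimes T}$ and
$$\mathbb P_\theta(x_k=\pm e_j\mid\mathbf h_k)=\frac{1\pm\theta_jg(\mathbf h_k)/\tau}{2d}.$$
Given $x$, the gain vectors remain independent. Their densities are $(1\pm\theta_jg/\tau)/(1\pm\theta_j/\tau)$, which are at least $1/3$ because $\tau\ge1$. Lemma 6 therefore applies for every $\theta$ and $x$.

The mean error $\mathsf M(\theta)=\mathbb E_\theta[\hat S-S]$ is a polynomial in $\theta$ with $\|\mathsf M(\theta)\|\le\sqrt R$. Differentiating the product law one client at a time gives
$$\operatorname{div}\mathsf M(\theta)=\frac1\tau\sum_k\big(\mathbb E_\theta\bar b_k-1\big).$$
Let $\theta$ have density $w(\theta)=\prod_j2\cos^2(\pi\theta_j)$. It vanishes on the boundary of the cube and satisfies $\int\|\nabla w\|^2/w=4\pi^2d$. Integration by parts and Cauchy–Schwarz yield
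$$\Big|\frac1K\sum_k\mathbb E\bar b_k-1\Big|=\frac\tau K\Big|\int\langle\nabla w,\mathsf M\rangle\,d\theta\Big|\le\frac{2\pi\tau\sqrt{dR}}K.$$
If $K\ge d^2/\rho$, the right side is at most $2\pi\sqrt{\rho R/d}\;\tau/\sqrt K$. Combining this with Lemmas 6 and 7 gives (15) again. ∎

### C. Proof of Theorem 4

Put $K'=K\rho/d$, so that $1\le K'\le K$.

*Lower bound.* Let $R$ be the supremum over $x$ of the error averaged over the gains. Use the weights of Lemma 7 for $K'$. Draw the $x_k$ independently and uniformly from $\{\pm e_j\}$, independently of the gains. The vectors $g(\mathbf h_k)x_k$ are then independent and centered, so
$$\Big|\frac1K\sum_k\mathbb E\bar b_k-1\Big|=\frac1K\Big|\mathbb E\Big\langle\hat S-S,\sum_kg(\mathbf h_k)x_k\Big\rangle\Big|\le\tau\sqrt{\frac RK}=\sqrt{\frac{\rho R}d}\,\frac\tau{\sqrt{K'}}.$$
Lemma 6 with $p_k=1$ gives $1\le C\sqrt{\rho R/d}\,(\delta_*+\tau/\sqrt{K'})$. By Lemma 7, $R\ge c\,d\,\Psi_T(K')/\rho$.

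*Upper bound.* Run HERALD with $\lambda_*$ and $\Lambda$ computed from $K'$, keeping $K$ in (6). Omit Step 1 and all terms of (5) that use it. Divide $F_T$ by $1-\bar q$, where $\bar q=\int q_T\,d\mathsf P$ satisfies $|\bar q|\le\eta_T\le1/4$. These changes preserve privacy.

The last counting error becomes $(q_T-\bar q)/(1-\bar q)$. Hence the residuals $r_{kT}$ are independent, centered and bounded by $3\eta$. The error now has three parts.

- The bank fluctuations contribute at most $Cd\Lambda^2/\rho$, as in (9).
- The collision bias contributes at most $Cd$, by Lemma 2 and the bound $\sum_t\eta_{<t}\le2$.
- The residuals contribute $\mathbb E\|\sum_kr_{kT}x_k\|^2\le9K\eta^2=9(d/\rho)K'\eta^2\le Cd\Lambda^2/\rho$.

Since $\Lambda^2\asymp\Psi_T(K')$, the proof is complete. ∎

## References

[1] X. Wei, T. Wang, R. Huang, C. Shen, J. Yang, and H. V. Poor, "Differentially private wireless federated learning using orthogonal sequences," arXiv:2306.08280, 2023.

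[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[4] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[5] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," arXiv:2006.05459, 2020.

[6] Y. Koda, K. Yamamoto, T. Nishio, and M. Morikura, "Differentially private AirComp federated learning with power adaptation harnessing receiver noise," arXiv:2004.06337, 2020.

[7] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," *ISIT*, 2020.

[8] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

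[9] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[10] S. M. Azimi-Abarghouyi, "Occupancy-domain over-the-air computation," arXiv:2609.11289, 2026.

[11] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[12] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[13] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," *ESA*, 2012.

[14] B. Balle, J. Bell, A. Gascón, and K. Nissim, "Private summation in the multi-message shuffle model," arXiv:2002.00817, 2020.

[15] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," *FOCS*, 2013.

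[16] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," arXiv:1702.05574, 2017.

[17] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[18] J. B. Garnett and D. E. Marshall, *Harmonic Measure*. Cambridge Univ. Press, 2005.

[19] L. Aizenberg, *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[22] I. Mironov, "Rényi differential privacy," *IEEE CSF*, 2017.

[23] M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke, "Composable and versatile privacy via truncated CDP," *STOC*, 2018.

[24] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

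[25] E. M. Stein, *Harmonic Analysis*. Princeton Univ. Press, 1993.
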